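# Exact Conditions and Sharp Thresholds for Identifying a Generic Dictionary from Incomplete Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ signals in $\mathbb R^m$ are $s$-sparse in a common dictionary of $p$ atoms, and that $t$ random entries of each are observed without noise. The dictionary, the supports and the coefficients are all unknown. This extension of matrix completion was proposed in the work on collaborative hierarchical sparse modeling. We determine when its solution is unique, for generic dictionaries and coefficients. For minimal sampling, $t=s+1$, with $C\log(mp)\le s\le m/8$ and $p\ge s+2$, we give a counting condition on the supports that is necessary, and is sufficient with high probability. It applies to every support pattern. For a class of random supports that includes uniform and hierarchical models, the threshold is exactly $n=p(m-1)+1$, so one observed entry beyond the number of degrees of freedom suffices. For every $s<t\le m$, the threshold is $(1+o(1))\,pm/(t-s)$, provided that $s$ lies between a power of $\log(mp)$ and $m/8$, the atoms are used about equally often, and pairs of atoms seldom occur together. The results concern global uniqueness and do not provide an efficient algorithm.

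## I. Introduction and Motivation

Signals that share a sparse model can help one another to fill in their missing entries. Sprechmann, Ramírez, Sapiro and Eldar [1] demonstrated this with C-HiLasso, using a dictionary trained in advance. They also observed that, if the dictionary is learned from the incomplete signals themselves, the problem contains low-rank matrix completion as a special case. They left the theory of the general problem open. Its first question is how much data determines the answer.

Counting gives a lower bound. Up to scaling, a dictionary has $p(m-1)$ parameters. A signal observed in $t$ entries spends $s$ of them on its own coefficients. We therefore need

$$n(t-s)\ \ge\ p(m-1). \tag{I.1}$$

It is far from clear that this is nearly enough. The data matrix typically has full rank. There are $\binom ps^n$ choices of supports, each giving a different polynomial system. Near (I.1), typically no two signals lie in the same $s$-dimensional subspace of the model, so the subspaces cannot be learned one at a time.

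We show that counting nevertheless gives the right answer for noiseless, generic data.

First, we give a deterministic criterion that turns local uniqueness with known supports into global uniqueness with unknown supports (Theorem 1).

Next, we solve the case of $s+1$ random entries per signal, for $C\log(mp)\le s\le m/8$, $p\ge s+2$ and arbitrary supports (Theorem 2). The condition is that, for every proper subcollection of signals, the remaining signals outnumber the parameters that it leaves free. For the random supports of Corollary 1, $p(m-1)+1$ signals suffice with high probability, and $p(m-1)$ never do.

Finally, we show that (I.1) is asymptotically sharp at every sampling rate (Theorem 3). This needs $s$ between a power of $\log(mp)$ and $m/8$, balanced use of the atoms, and few co-occurrences.

Section II presents the model and earlier work. Section III contains the theorems and their proofs. Section IV specializes them to sparse, hierarchical and low-rank models, and Section V discusses their limits.

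## II. Collaborative Sparse Modeling with Missing Data

### A. Background and Model

Let $x_j=Da_j$ for $j\in[n]$, where $D\in\mathbb R^{m\times p}$ and $A=[a_1,\dots,a_n]$. We write $D_l$ for the $l$-th atom.

The atoms are partitioned into *blocks* of size $b$. Each support $S_j\subseteq[p]$ is a union of blocks with $|S_j|=s$. Our main case is ordinary sparsity, $b=1$. Larger $b$ covers group sparsity, unions of subspaces ($s=b$) and low-rank matrices ($p=s=b$).

Signal $j$ is observed on a *mask* $\Omega_j\subseteq[m]$ with $|\Omega_j|>s$. The list of pairs $(S_j,\Omega_j)$ is the *pattern*. The observer knows $p,b,s$, the masks and the observed entries, but not the supports.

A *solution* is any real pair $(D',A')$ of the same dimensions such that every column of $A'$ uses at most $s/b$ blocks and $D'A'$ matches the observed entries. Nothing else is assumed about it. It is *equivalent* to $(D,A)$ if it equals $(DT,T^{-1}A)$, where $T$ is the product of an invertible block-diagonal matrix and a block permutation. Up to equivalence, the dictionary has

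$$d:=p(m-b)$$

parameters.

The pair $(D,A)$ is *generic* if the $mp$ entries of $D$ and the $ns$ entries of $A$ on the supports are algebraically independent over $\mathbb Q$. This holds almost surely whenever these entries have a joint density. The pattern is *identifiable* if, for every generic pair, all solutions are equivalent to it. In that case all missing entries are determined as well.

### B. Hierarchical Supports

In the hierarchical model of [1], $b=1$ and the atoms form $q$ groups of size $g$. Each signal has $k$ active groups and uses $\sigma$ atoms in each, so $p=qg$ and $s=k\sigma$. Signals in the same *collection* share their active groups, but need not share their atoms. In the examples of Section IV, these $\sigma$ atoms are drawn uniformly and independently for every signal and active group. Our uniqueness results do not require the observer to know this structure.

### C. Relationship to Recent Literature

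For complete data, Aharon, Elad and Bruckstein [2] proved uniqueness from $(s+1)\binom ps$ signals. Later work reduced this number under various assumptions [3]–[5]. Sitharam, Tarifi and Wang [6] introduced rigidity methods and studied (I.1) with $t=m$. Their results concern local uniqueness with known supports.

For incomplete data, Silva et al. [7] proved uniqueness when each signal uses one block. High-rank completion [8], [9] likewise relies on many signals from each subspace. The closest information-theoretic results are those of Pimentel-Alarcón, Boston and Nowak [10], [11]. With random masks, they use about $(s+1)(m-s)$ signals per subspace and at least $2s$ entries per signal. A sparse model has $\binom ps$ subspaces, and Corollary 1 replaces the resulting exponential count by $p(m-1)+1$. Nguyen, Soni and Hegde [12] give an efficient algorithm under incoherence and distributional assumptions, with sparsity $O(\sqrt m)$ and more data.

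We use several established ideas. Jacobian tests for matrix completion appear in [13]. The role of redundant constraints in global rigidity goes back to Hendrickson [14], and the comparison of tangent spaces at two solutions to Connelly [15]. Gortler, Theran and Thurston [16] use dimension to compare configurations with unknown labels. Leading terms of maximal minors are studied in [17]. We also use the generic intersection formula of [18] and Rado's theorem [19], both stated below.

## III. Theoretical Guarantees

Throughout, $C_0,C_1,\dots$ are sufficiently large absolute constants, and $J_l:=\{j:l\in S_j\}$ is the set of signals that use atom $l$.

### A. Rigidity and Anchors

The linear checks satisfied by the observed part of signal $j$ form the space

$$U_j:=\{u\in\mathbb R^m:\ \operatorname{supp}u\subseteq\Omega_j,\ \ u\perp D_l\text{ for all }l\in S_j\}.$$

For a nonempty set $P$ of signals, define

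$$\Omega(P):=\bigcup_{j\in P}\Omega_j,\qquad S(P):=\bigcap_{j\in P}S_j,\qquad f(P):=|\Omega(P)|-|S(P)|,\qquad r(P):=\dim\sum_{j\in P}U_j .$$

**Proposition 1.** Let the entries of $D$ be algebraically independent, and let $|S_j|\le|\Omega_j|$ for all $j$. For every nonempty set $K$ of signals,

$$r(K)=\min_{\mathcal P}\sum_{P\in\mathcal P}f(P), \tag{III.1}$$

where $\mathcal P$ ranges over the partitions of $K$.

*Proof.* Let $W$ be a generic matrix with $m$ rows, and let $I_j$, $j\in K$, be sets of at most $m$ columns. By [18, Theorem 1.15],

$$\dim\bigcap_{j\in K}\operatorname{span}W_{I_j}=m-\min_{\mathcal P}\sum_{P\in\mathcal P}\Big(m-\Big|\bigcap_{j\in P}I_j\Big|\Big).$$

Take $W=G[D\ \ I]$, where $G$ is an $m\times m$ matrix with new independent entries. Then $W$ is generic. Let $I_j$ consist of the atoms in $S_j$ and the identity columns outside $\Omega_j$. Then $\operatorname{span}W_{I_j}=GU_j^\perp$ and $m-|\bigcap_{j\in P}I_j|=f(P)$. ∎

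With the supports fixed, the observed entries are polynomials in $(D,A)$. The kernel of their Jacobian consists of the pairs $(\Delta,\alpha)$ such that

$$(\Delta a_j+D\alpha_j)_{\Omega_j}=0,\qquad \operatorname{supp}\alpha_j\subseteq S_j,\qquad j\in[n]. \tag{III.2}$$

For generic $D$, this says that $\Delta a_j\perp U_j$ for all $j$, and $\Delta$ determines $\alpha$. Changes of basis inside the blocks give a subspace of the kernel of dimension $pb$.

We call the pattern *rigid* if the generic kernel has dimension exactly $pb$. Equivalently, the Jacobian has generic rank $ns+d$. Adding signals preserves rigidity. We will often use that specializing parameters cannot decrease the dimension of the kernel.

A set $K\subseteq J_l$ *anchors* atom $l$ if $r(K)=m-b$ and $r(K_1)+r(K_2)>m-b$ for every partition of $K$ into two nonempty sets.

**Proposition 2.**

(a) If there are disjoint sets $K_l\subseteq J_l$, $l\in[p]$, with $r(K_l)=m-b$, then the pattern is rigid.

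(b) If the pattern is not rigid, every generic pair admits infinitely many inequivalent solutions.

*Proof.* For (a), specialize $a_j$ to the coordinate vector $e_l$ for $j\in K_l$. Then (III.2) confines each column of $\Delta$ to a space of dimension $b$.

For (b), the Jacobian has locally constant rank at a generic pair. The nearby solutions with the same supports therefore form a manifold of dimension greater than $pb$. Each equivalence class has dimension at most $pb$. ∎

### B. Uniqueness Proof

**Theorem 1.** A pattern is identifiable if

1. it is rigid after the deletion of any one signal, and
2. every atom has an anchoring set.

Conversely, suppose that $b=1$, $2\le s\le p-2$ and all masks have $s+1$ elements. If condition 1 fails, then there is a nonempty open set of pairs $(D,A)$ that admit inequivalent solutions.

Both conditions involve only the true supports, yet they exclude solutions with any other supports. Condition 1 forces every solution to have the same spaces $U_j$. Condition 2 allows the atoms to be read off from these spaces.

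*Proof.* Let $(D,A)$ be generic and let $(D',A')$ be a solution. Write $y$ for the observed entries, and use the subscript $-j$ for the omission of signal $j$.

*Step 1: the second solution is generic.* Replace each block of $D'$ by a basis of a $b$-dimensional space that contains its span. Choose the basis so that $b$ of its rows form the identity, and adjust $A'$ accordingly. Enlarge the supports $S'_j$ to size $s$.

Now $D'$ has $d$ free entries and $A'$ has $ns$, and $y$ is a polynomial in them with rational coefficients. By rigidity and the Jacobian criterion, $\mathbb Q(y)$ has transcendence degree $ns+d$. So the free entries are algebraically independent.

Multiplying each block of $D'$ by a $b\times b$ matrix with new independent entries gives a generic dictionary with the same block spans. Hence Proposition 1 applies to $D'$ and the supports $S'_j$. We mark the corresponding quantities with primes.

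*Step 2: the checks agree.* Fix $j$. By condition 1, $\mathbb Q(y_{-j})$ has transcendence degree $(n-1)s+d$. It is contained in $\mathbb Q(D',A'_{-j})$, which has the same transcendence degree. Thus $D'$ is algebraic over $\mathbb Q(y_{-j})\subseteq\mathbb Q(D,A_{-j})$. It follows that the nonzero entries of $a_j$ are algebraically independent over $\mathbb Q(D,D')$.

The space $U'_j$ has a basis with entries in $\mathbb Q(D')$. Each basis vector $u$ is supported on $\Omega_j$, so

$$u^\top Da_j=u^\top D'a'_j=0.$$

Independence gives $u\perp D_l$ for all $l\in S_j$. Hence $U'_j\subseteq U_j$. Both spaces have dimension $|\Omega_j|-s$, so they are equal.

*Step 3: the atoms agree.* Let $K$ anchor $l$. By Step 2 and Proposition 1 for $D'$, some partition $\mathcal P$ of $K$ satisfies

$$m-b=\sum_{P\in\mathcal P}f'(P)\ \ge\ \sum_{P\in\mathcal P}r(P).$$

The anchoring property forces $\mathcal P=\{K\}$. Also $\Omega(K)=[m]$, because $m-b=r(K)\le|\Omega(K)|-b$. Therefore $|S'(K)|=b$.

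So one block of $D'$ is used by every signal in $K$. It is orthogonal to $\sum_{j\in K}U_j$, and the orthogonal complement of this sum is the span of the block of $l$. Thus every block span of $D$ is a block span of $D'$. These spans are distinct, so $D'=DT$ for an admissible $T$.

Any $s+1$ atoms of $D$ are independent on $\Omega_j$. Hence $U'_j=U_j$ forces the supports to agree after relabeling, and then $A'=T^{-1}A$.

Finally, the $b$ rows of $A$ in any block have rank $b$. Otherwise (III.2) would have solutions $\Delta=vw^\top$ with $v$ arbitrary, contrary to rigidity. So the original blocks of $D'$ had rank $b$, and the replacement in Step 1 was an equivalence.

*The converse.* By the argument for Proposition 2(b), we may assume that the whole pattern is rigid. Suppose that it is not rigid without signal $j$. Write $S=S_j$ and $\Omega=\Omega_j$, and let $V_I\subseteq\mathbb R^\Omega$ be the span of the atoms in $I$ restricted to $\Omega$.

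Start from a generic pair, and remove the scalings by fixing the first row of $D$. Signal $j$ imposes one condition on $\Delta$. So the map $(D,A_{-j})\mapsto y_{-j}$ locally has constant rank and one-dimensional fibers. Choose local coordinates $(w,\tau)$ in which it does not depend on $\tau$, and put $\Delta=\partial_\tau D$ at the base point. Since the whole pattern is rigid, some $l_0\in S$ has $(\Delta_{l_0})_\Omega\notin V_S$.

Choose $l\in S\setminus\{l_0\}$, and replace it in turn by two different atoms outside $S$. The two resulting hyperplanes meet in $V_{S\setminus\{l\}}\subset V_S$. So one of the new supports, $S'$, has $(\Delta_{l_0})_\Omega\notin V_{S'}$.

For $I\in\{S,S'\}$, consider the map

$$F_I(w,\tau,a)=\big(w,\ (D(w,\tau)a)_\Omega\big),\qquad \operatorname{supp}a\subseteq I.$$

At the base point with $a=e_{l_0}$, both maps are local diffeomorphisms and take the same value. Thus every nearby pair with support $S$ has a nearby partner with support contained in $S'$ and the same observations.

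The two dictionaries are close, so an equivalence between them cannot permute atoms. If all $s$ coefficients on $S$ are nonzero, the two pairs are therefore inequivalent. Restoring the scalings gives the required open set. ∎

### C. Minimal Sampling

We now replace the conditions of Theorem 1 by a count. For a set $J$ of signals, let

$$\varphi(J):=\sum_{l:\,J\cap J_l\neq\emptyset}\big(m-|S(J\cap J_l)|\big).$$

This counts the dictionary parameters that the signals in $J$ can detect. They cannot detect a change in an unused atom. Nor can they detect a change of $D_l$ within the span of the atoms that always accompany it.

**Theorem 2.** Let $0<\delta<1$ and $C_1\log(mp/\delta)\le s\le m/8$. Fix any supports, and consider the condition

$$n-|J|\ >\ d-\varphi(J)\qquad\text{for every }J\subsetneq[n]. \tag{III.3}$$

(a) If (III.3) holds and the masks are independent uniform $(s+1)$-subsets of $[m]$, then the pattern is identifiable with probability at least $1-\delta$.

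(b) If $b=1$, $p\ge s+2$ and (III.3) fails, then no choice of masks of size $s+1$ makes the pattern identifiable. For general $b$, the same holds if $n-|J|<d-\varphi(J)$ for some $J$.

For ordinary sparsity with $p\ge s+2$, the condition is therefore exact, and random masks are as good as the best ones.

*Proof.* We begin with two properties of random masks, stated in the generality needed later.

**Lemma 1.** Let $\Omega_1,\dots,\Omega_\nu$ be independent uniform $t$-subsets of $[m]$. Let $\kappa\ge1$ and $t\ge C_0\kappa\log(2m\nu/\delta)$. With probability at least $1-\delta$, every nonempty $P\subseteq[\nu]$ has the following properties.

(i) $|\Omega(P)|\ge\min\{2m/3,\ t+\kappa(|P|-1)\}$.

(ii) If $|P|\ge m/(4\kappa)$ and $z:=m-|\Omega(P)|\ge1$, then $z+1\le\nu-|P|$.

*Proof of Lemma 1.* For (i), let $|P|=h+1\ge2$. Reveal one mask, and then the other $ht$ elements one at a time. While fewer than $2m/3$ rows are covered, each draw is new with conditional probability at least $1/3$. So (i) fails for $P$ with probability at most

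$$\Pr\{\mathrm{Bin}(ht,1/3)<\kappa h\}\le e^{-ht/24}.$$

The total failure probability is at most $\sum_{h\ge1}(\nu^2e^{-t/24})^h\le\delta/2$.

If (ii) fails, then $P$ omits at most $z$ masks and avoids a set of $z$ rows. There are at most $(\nu+1)^zm^z$ choices of these two sets. Each has probability at most $e^{-zt|P|/m}\le e^{-zt/(4\kappa)}$. The sum over $z\ge1$ is at most $\delta/2$. ∎

*Assigning signals to atoms.* Rado's theorem [19] concerns subsets $E_1,\dots,E_n$ of a finite-dimensional vector space. It states that the largest number of independent vectors that can be chosen, at most one from each set, is

$$\min_{J\subseteq[n]}\Big(n-|J|+\dim\operatorname{span}\bigcup_{j\in J}E_j\Big).$$

Take

$$E_j=\{ve_l^\top:\ l\in S_j,\ \ v\perp D_{l'}\text{ for all }l'\in S_j\}.$$

Any $2s$ atoms are independent, so the spans of supports intersect in the span of their common atoms. Consequently

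$$\dim\operatorname{span}\bigcup_{j\in J}E_j=\varphi(J). \tag{III.4}$$

Assume (III.3), and delete any one signal. Rado's theorem still gives $d$ independent matrices $v_je_{l(j)}^\top$. Each atom receives at most $m-b$ of them, and hence exactly $m-b$. We obtain disjoint sets $K_l\subseteq J_l$ with

$$|K_l|=m-b,\qquad |P|+|S(P)|\le m\quad\text{for all nonempty }P\subseteq K_l. \tag{III.5}$$

The inequality holds because the vectors $v_j$, $j\in P$, are independent and orthogonal to the atoms in $S(P)$. Call such a family an *assignment*.

Fix one assignment. For each of the $d$ signals that it uses, fix another assignment that avoids this signal. Every signal is then avoided by some fixed assignment. These choices do not depend on the masks. They involve at most $(mp)^2$ signals and at most $(mp)^2$ sets $K_l$.

Apply Lemma 1(i) to all the signals involved, with $\kappa=1$ and failure probability $\delta/2$. Since $s+\lceil m/2\rceil\le2m/3$, their subsets satisfy

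$$f(P)\ge|P|\qquad\text{whenever }1\le|P|\le\lceil m/2\rceil. \tag{III.6}$$

*Large subsets.* Let $K$ be one of the fixed sets $K_l$. By (III.5), $|S(K)|=b$. Let $F$ be the set of atoms outside $S(K)$ that occur in more than $m/2$ signals of $K$. Counting occurrences gives $|F|\le2s$.

For every $Y\subseteq F$, at least $|Y|$ signals of $K$ omit some atom of $Y$. Indeed, if some signal of $K$ contains $Y$, apply (III.5) to the set of all such signals. Otherwise use $|K|\ge2s$.

By Hall's theorem, the atoms of $F$ can therefore be matched to distinct signals of $K$ that omit them. Fix such a matching, and let $Q$ be the set of matched signals. If $P\subseteq K$ and $|P|>m/2$, then

$$|S(P)|\le b+|Q\setminus P|,\qquad |P\setminus Q|\ge m/4.$$

Apply Lemma 1(ii) to $K\setminus Q$, with $\kappa=1$ and failure probability $\delta/(2(mp)^2)$. It gives $m-|\Omega(P)|\le|K\setminus(P\cup Q)|$. Adding this to the bound on $|S(P)|$, we get

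$$m-f(P)\le b+|K\setminus P|=m-|P|.$$

Together with (III.6), this shows that $f(P)\ge|P|$ for every nonempty $P\subseteq K$. By Proposition 1, $r(K)=m-b$.

With probability at least $1-\delta$, this holds for all the fixed sets at once. Proposition 2(a) then gives condition 1 of Theorem 1.

*Anchors.* Let $K^*$ be the union of the sets $K_l$ of atom $l$ over all fixed assignments. Then $r(K^*)=r(K^*\setminus\{j\})=m-b$ for every $j$.

Suppose that $K^*$ splits into nonempty sets with $r(K_1)+r(K_2)=m-b$. We may assume that $r(K_1)<m/2$. By (III.6) and Proposition 1, any $\lceil m/2\rceil$ or fewer of the lines $U_j$, $j\in K^*$, are independent. So the lines indexed by $K_1$ are independent. Deleting one of them lowers $r(K^*)$, a contradiction. Hence $K^*$ anchors $l$, and Theorem 1 proves (a).

*Necessity.* For any masks of size $s+1$, let $u_j$ span $U_j$. The conditions on $\Delta$ in (III.2) are $\langle\Delta,u_ja_j^\top\rangle=0$, and $u_ja_j^\top\in\operatorname{span}E_j$. By (III.4), at most $n-|J|+\varphi(J)$ of them are independent. Rigidity requires $d$ independent conditions.

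If $n-|J|+\varphi(J)<d$, Proposition 2(b) applies. If (III.3) fails for $J$, then the pattern is not rigid after deleting a signal outside $J$. For $b=1$ and $p\ge s+2$, the converse in Theorem 1 applies. ∎

### D. Arbitrary Sampling Rates

When $t-s$ is comparable to $t$, assigning whole signals to atoms is wasteful. Each atom would receive about $m/(t-s)$ masks, which is typically too few to cover all rows. The next proof distributes the entries of one signal among many atoms.

**Theorem 3.** Let $b=1$, $0<\varepsilon\le1$ and $\Lambda=C_2\varepsilon^{-2}\log(mp)$. Assume that $\Lambda^7\le s\le m/8$ and $s<t\le m$, and put

$$N=\Big\lceil(1+\varepsilon)\frac{sm}{t-s}\Big\rceil .$$

Suppose that every atom $l$ has a set $J_l^*\subseteq J_l$ of $N$ signals in which no other atom occurs more than $N/\Lambda^6$ times. If the masks are independent uniform $t$-subsets of $[m]$, then the pattern is identifiable with probability at least $1-1/(mp)$.

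By (I.1), the average atom must be used at least $s(m-1)/(t-s)$ times. The number $N$ is therefore asymptotically optimal as $\varepsilon\to0$.

*Proof.* Call $K\subseteq J_l$ *spread* if no other atom occurs in more than half of its signals.

**Lemma 2.** Let $K\subseteq J_l$ be a spread set of $\nu\le m$ signals, with supports of size at most $\bar s\le m/6$. Suppose that their masks contain $t$-subsets satisfying (i) and (ii) of Lemma 1, with $\kappa=m/\nu\le t-\bar s$. Then $K$ anchors $l$.

*Proof of Lemma 2.* Let $P$ be a nonempty proper subset of $K$. If $|P|\le\nu/2$, then (i) gives $|\Omega(P)|\ge\bar s+\kappa|P|$. If $|P|>\nu/2$, then $S(P)=\{l\}$, and (ii) gives $f(P)\ge m-(\nu-|P|)$. In both cases $f(P)\ge\kappa|P|$.

Every nontrivial partition of $K$ thus has $\sum f(P)\ge m$. On the other hand, (ii) gives $f(K)=m-1$. The claim follows from Proposition 1. ∎

Call an event *likely* if it fails with probability at most $(mp)^{-10}$. Unless stated otherwise, each such claim below follows from Lemma 1 or from the Chernoff bound for binomial or hypergeometric variables. We use fewer than $(mp)^8$ of these events in total.

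A uniformly random set of $\nu\ge\Lambda$ signals from $J_l^*$ is likely to be spread. This remains true if one signal is first deleted from $J_l^*$.

*Anchors.* Put $\nu=\lceil m/\min\{t-s,\,t/\Lambda\}\rceil$, so that $\Lambda\le\nu\le\min\{m,N\}$. By Lemmas 1 and 2, a random $\nu$-subset of $J_l^*$ is likely to anchor $l$. This is condition 2 of Theorem 1.

For condition 1, we may keep only the signals in $\bigcup_lJ_l^*$, of which there are at most $pm^2$. Delete any one of them. We show that the rest form a rigid pattern.

*Case 1: $t-s\le t/\Lambda$.* Let each signal choose one of its atoms uniformly. The expected number of signals in $J_l^*$ that choose $l$ is at least $(N-1)/s\ge(1+\varepsilon/2)\nu$. So it is likely that at least $\nu$ do. A random $\nu$-subset of them is likely to anchor $l$, and Proposition 2(a) applies.

*Case 2: $t-s>t/\Lambda$.* Put $c=\lfloor s/\Lambda^3\rfloor$ and $\eta=\varepsilon/(200\Lambda)$. Split the rows into $c$ sets $R_\gamma$ whose sizes $m_\gamma$ differ by at most one. Split the atoms into $c$ classes $L_\gamma$ such that, for all $j$ and $\gamma$,

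$$|S_j\cap L_\gamma|\le\bar s_\gamma:=(1+\eta)\,s\,m_\gamma/m .$$

Such classes exist, because independent uniform class labels are likely to work. It is also likely that

$$|\Omega_j\cap R_\gamma|\ge\bar t_\gamma:=\lceil(1-\eta)\,t\,m_\gamma/m\rceil .$$

Our choices give

$$\bar s_\gamma\le\min\{2\Lambda^3,\ m_\gamma/6\},\qquad \bar t_\gamma-\bar s_\gamma\ge\frac{(t-s)m_\gamma}{2m}. \tag{III.7}$$

Specialize $D$ to vanish outside the rectangles $R_\gamma\times L_\gamma$, and keep it generic inside them. Then (III.2) splits into one system for each $\gamma$. The unknowns of system $\gamma$ are the rows $R_\gamma$ of $\Delta$ and the entries of $\alpha$ in $L_\gamma$. By (III.7), the former determine the latter.

It suffices to show that system $\gamma$ has generic kernel of dimension at most $|L_\gamma|$. Since this is a generic statement for each system, we may specialize $A$ differently for different $\gamma$.

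Fix $\gamma$, and reserve each signal independently with probability $\varepsilon/10$. A reserved signal chooses at most one atom of $S_j\cap L_\gamma$, each with probability $1/(2\Lambda^3)$. Set $a_j=e_l$ if it chooses $l$, and $a_j=0$ if it chooses none. For an unreserved signal, let $a_j$ be generic on $S_j\setminus L_\gamma$ and zero elsewhere. The system now splits into one part for the atoms inside $L_\gamma$ and one for those outside.

*Atoms inside the class.* Put $\nu'=\lceil2\Lambda m/t\rceil$. For $l\in L_\gamma$, the expected number of signals in $J_l^*$ that choose $l$ is at least $(N-1)\varepsilon/(20\Lambda^3)\ge2\nu'$. It is likely that at least $\nu'$ do, and that a random $\nu'$-subset of them is spread.

Conditionally on their sizes, the sets $\Omega_j\cap R_\gamma$ are independent and uniform. They therefore contain independent uniform $\bar t_\gamma$-subsets of $R_\gamma$. Moreover,

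$$1\le m_\gamma/\nu'\le\min\{\bar t_\gamma-\bar s_\gamma,\ \bar t_\gamma/\Lambda\}.$$

Lemmas 1 and 2 apply to the dictionary on $R_\gamma\times L_\gamma$. They show that it is likely that $\Delta_l$ must be a multiple of $D_l$ on $R_\gamma$. This part of the kernel has dimension at most $|L_\gamma|$.

*Atoms outside the class.* Let $V_j$ be the span of the atoms in $S_j\cap L_\gamma$, restricted to $\Omega_j\cap R_\gamma$. The remaining equations are

$$(\Delta a_j)_{\Omega_j\cap R_\gamma}\in V_j\qquad\text{for all unreserved }j. \tag{III.8}$$

We must show that they force $\Delta_{il}=0$ for $i\in R_\gamma$ and $l\notin L_\gamma$. This is an open condition on the spaces $V_j$, so it is enough to verify it in a limit.

For $l\in L_\gamma$, draw independent uniform rankings $\pi_l:R_\gamma\to[m_\gamma]$, and set

$$D_{il}=\tau^{(m+1)^{p-l}\pi_l(i)}.$$

For signal $j$, let the atoms of $S_j\cap L_\gamma$ act in increasing order. Each takes its lowest-ranked available row of $\Omega_j\cap R_\gamma$, if one remains. Let $B_j$ be the set of rows taken.

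Among all injections of these atoms into these rows, the greedy one has strictly the smallest total exponent. As $\tau\to0$, the maximal minor on $B_j$ therefore dominates all others, and $V_j\to\mathbb R^{B_j}$. In the limit, (III.8) separates by rows:

$$\sum_{l\notin L_\gamma}\Delta_{il}(a_j)_l=0\qquad\text{whenever $j$ is unreserved and }i\in(\Omega_j\cap R_\gamma)\setminus B_j. \tag{III.9}$$

Fix $i\in R_\gamma$ and $l\notin L_\gamma$. We claim that $\Delta_{il}$ is likely to occur in at least $s$ of these equations.

Let $\theta_j(\pi)=\Pr\{i\in\Omega_j\setminus B_j\mid\pi\}$. By symmetry among the rows of $R_\gamma$,

$$\mathbb E\,\theta_j\ \ge\ \frac tm-\frac{\bar s_\gamma}{m_\gamma}\ \ge\ \Big(1-\frac{\varepsilon}{200}\Big)\frac{t-s}{m}.$$

Let $\Theta$ be the sum of the $\theta_j$ over the remaining signals of $J_l^*$, and put $M=N(t-s)/m\ge(1+\varepsilon)s$.

Suppose that atom $l'\in L_\gamma$ occurs $n_{l'}$ times in $J_l^*$. Changing $\pi_{l'}$ changes $\Theta$ by at most $n_{l'}t/m$. We have $n_{l'}\le N/\Lambda^6$ by hypothesis, and $\sum_{l'}n_{l'}\le2N\Lambda^3$ by (III.7). Hence

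$$\sum_{l'\in L_\gamma}\Big(\frac{n_{l'}t}{m}\Big)^2\le\frac{2N^2t^2}{m^2\Lambda^3}\le\frac{2M^2}{\Lambda}.$$

By the bounded differences inequality, it is likely that $\Theta\ge\mathbb E\Theta-\varepsilon M/50$.

Given $\pi$, the number of equations from $J_l^*$ that contain $\Delta_{il}$ is a sum of independent indicators. On the preceding event its mean is

$$(1-\varepsilon/10)\,\Theta\ \ge\ (1-\varepsilon/6)M\ \ge\ (1+2\varepsilon/3)s.$$

The Chernoff bound proves the claim.

In each row, every unknown thus occurs in at least $s$ equations, and every equation has at most $s$ unknowns. Hall's theorem matches the unknowns to distinct equations. The coefficients in that row's equations are independent variables, so the corresponding minor is nonzero. Hence (III.9) has only the zero solution.

This proves rigidity, and Theorem 1 completes the proof. ∎

## IV. Thresholds for Specific Models

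We first verify (III.3) for random supports.

**Corollary 1.** Let $b=1$, and let $s$, $\delta$ and the masks be as in Theorem 2(a). Suppose that the supports are random and independent of the masks. Suppose that they form mutually independent collections, each of size at most $m/(C_3\log(mp/\delta))$. Assume that, for all $j$, all $l\ne l'$ and all $H\subseteq[p]$,

$$\Pr\{l\in S_j,\ l'\notin S_j\}\ge\frac{3s}{4p},\qquad \Pr\{S_j\subseteq H\}\le\Big(\frac{|H|}{p}\Big)^2. \tag{IV.1}$$

If $n\ge p(m-1)+1$, the pattern is identifiable with probability at least $1-2\delta$. If $n\le p(m-1)$, it is never identifiable.

At the threshold, the number of observed entries is $n(s+1)=ns+d+1$. This exceeds the number of degrees of freedom by one.

Condition (IV.1) holds for uniform supports with $s\le p/4$. It also holds in the hierarchical model when $k\ge2$, $\sigma\le g/4$, and each collection draws its active groups uniformly. For the second inequality, let $h_1,\dots,h_q$ be the fractions of the groups that lie in $H$. Testing one atom from each of two active groups bounds the probability by the average of $h_ih_{i'}$ over $i\ne i'$. This is at most $(|H|/p)^2$.

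*Proof.* Summing the first inequality in (IV.1) over $l\ne l'$ gives $p-s\ge3(p-1)/4\ge2$. The negative statement is therefore Theorem 2(b) with $J=\emptyset$.

Adding signals preserves (III.3), so let $n=d+1$. With probability at least $1-\delta$, the following three statements hold.

1. For all $l\ne l'$, at least $0.7sm$ supports contain $l$ but not $l'$.
2. Every set $T$ of at most $p/2$ atoms meets at least $1.4m|T|$ supports.
3. Every set $H$ of at most $p/2$ atoms contains at most $7m|H|/8$ supports.

Indeed, the three means are at least $0.75s(m-1)$, at least $1.5(m-1)|T|$, and at most $m|H|/2$. The Chernoff bound, applied to the independent collections, is strong enough for a union bound over the at most $p^h$ sets of each size $h$.

Let $J\subsetneq[n]$. Let $H$ be the set of atoms used by $J$, and let $T=[p]\setminus H$. If $|H|\le p/2$, statement 3 gives $\varphi(J)\ge(m-s)|H|\ge|J|$, which is (III.3).

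Otherwise, let $T'$ be the set of $l\in H$ with $|S(J\cap J_l)|\ge2$. Statement 2 gives $n-|J|\ge1.4m|T|$. By statement 1, each atom of $T'$ occurs in at least $0.7sm$ signals outside $J$, so $n-|J|\ge0.7m|T'|$. Averaging with weights $5/7$ and $2/7$ gives

$$n-|J|\ge m|T|+0.2m|T'|,\qquad\text{whereas}\qquad d-\varphi(J)\le(m-1)|T|+(s-1)|T'|.$$

This proves (III.3) if $T\cup T'\neq\emptyset$. If both sets are empty, then $d-\varphi(J)=0<n-|J|$. ∎

At general sampling rates, the active groups can be chosen in any balanced way, and the collections can have any size.

**Corollary 2.** Let $\varepsilon,\Lambda,s,t$ and the masks be as in Theorem 3. In the hierarchical model, fix the active groups of every signal so that all groups are active equally often. Let the atoms inside them be random and independent of the masks, with $\sigma/g\le1/(2\Lambda^6)$. If

$$n\ge(1+2\varepsilon)\frac{pm}{t-s},$$

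the pattern is identifiable with probability at least $1-2/(mp)$. If $n<p(m-1)/(t-s)$, it is never identifiable. Uniform supports are the case $q=k=1$.

*Proof.* The number of uses of an atom is binomial with mean at least $(1+2\varepsilon)sm/(t-s)$. It is therefore likely to be at least $N$. Let $J_l^*$ consist of the first $N$ uses of $l$.

Given $J_l$, another atom occurs in each of these signals independently, with probability at most $\sigma/g$. Since $N/\Lambda^6\ge\Lambda$, it is likely to occur at most $N/\Lambda^6$ times. Theorem 3 now applies.

For the lower bound, (III.2) imposes at most $n(t-s)<d$ conditions on $\Delta$, so Proposition 2(b) applies. ∎

The special case pointed out in [1] also follows. If $s=b$, then $\varphi(J)$ equals $b(m-b)$ times the number of blocks used by $J$. So (III.3) holds as soon as every subspace contains $b(m-b)+1$ signals. In particular, let $C_1\log(mb/\delta)\le b\le m/8$. With probability at least $1-\delta$, a generic rank-$b$ matrix with $m$ rows and $b(m-b)+1$ columns is determined by $b+1$ random entries per column.

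## V. Discussion

In the regimes covered here, not knowing the supports costs almost no data. Under minimal sampling, the exact condition differs from the necessary count for known supports by a single signal. At other sampling rates, the cost is a vanishing fraction of the signals. The signals need not share a subspace: sharing individual atoms is enough.

The results have three limits. They assume exact, generic data and give no quantitative stability under noise. They do not show that C-HiLasso with dictionary updates, or any polynomial-time method, finds the solution. Finally, Theorems 2 and 3 exclude very small $s$, where random masks can leave some entries of the dictionary untouched by every observation. Theorem 1 still applies there, but we have not determined the threshold.
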